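# The Exact Worst Case of the Multicut Algorithm for Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birge and Louveaux bounded the number of major iterations of their multicut algorithm for simple recourse by $Jm+1$, for $m$ rows with $J$ realizations each. We show that $J$ can be removed. If the first stage is bounded and has $p$ integer variables, the master problem reaches the optimal value within
$$B(m,p)=\sum_{k=0}^{m}\min\Big\{2^p,\binom mk\Big\}$$
iterations, for every distribution with finite expected costs. The algorithm then stops if the master solution is unique, and at most $m$ iterations later otherwise. The bound $B(m,p)$ is attained for all $m$ and $p$. For complete recourse with a random right-hand side, the multicut L-shaped algorithm has a distribution-free bound exactly when each recourse function has at most two facets.

**Keywords:** stochastic programming, simple recourse, multicut algorithm, iteration bounds, Helly number.

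## 1. Introduction

The L-shaped method of Van Slyke and Wets [11] approximates the expected recourse function by one cut at a time. Birge and Louveaux [3] proposed separate cuts for separate realizations, and gave a special version for simple recourse. For $m$ rows with $J$ realizations each, they bounded the major iterations of that version by $Jm+1$. The bound describes a run in which each iteration finds only one violated constraint. We ask whether such runs exist for large $J$, and what the true worst case is.

The worst case turns out not to grow with $J$. When master solutions are unique, it is exactly $m+1$ for a bounded linear first stage. With $p$ integer first-stage variables it is exactly $B(m,p)$, the largest number of subsets of $\{1,\dots,m\}$ that can be covered by $2^p$ chains. The upper bound also holds for continuous distributions, so the algorithm is finite for those as well.

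We know of no earlier improvement on $Jm+1$ for this algorithm. Biel and Johansson [2] extended the facet counts of [3] to aggregated cuts, and their bounds grow with the number of realizations. The bounds of Lan [8] and of Birge, Lu and Zhou [4], for related methods, depend on an accuracy parameter. Song and Luedtke [10] showed that a simple recourse problem has an exact partition of its scenarios whose size is independent of their number. That result concerns the size of a formulation rather than a number of iterations.

Our proof uses two known ideas. Clarkson [6] observed that adding all violated constraints always adds a member of a fixed optimal basis. This does not suffice here, because the number of constraints needed at the optimum grows with $J$. Baes, Oertel and Weismantel [1] certified optimality in mixed-integer convex programs with at most $2^p$ points, using the theorem of Doignon [7]. The new step is to take such certificates along the sequence of master problems, all at one common objective level. This assigns a different set of rows to each iteration.

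Section 2 describes the algorithm. Section 3 proves the upper bound, and Section 4 shows that it is attained. Section 5 determines which other recourse structures have a distribution-free bound. Section 6 concludes, and the appendices give two examples.

## 2. The multicut algorithm for simple recourse

Let $P=\{x\mid Ax=b,\ x\ge0\}$, and let $X$ be the set of points of $P$ whose first $p$ coordinates are integers. The case $p=0$ is that of [3]. The simple recourse problem is to find $z^*=\min_{x\in X}F(x)$, where
$$F(x)=cx+\sum_{i=1}^m E\big[q_i^+(h_i-T_ix)^++q_i^-(T_ix-h_i)^+\big].\tag{1}$$
The rows $T_i$ are deterministic, and $\xi_i=(q_i^+,q_i^-,h_i)$ is random. Put $q_i=q_i^++q_i^-$.

**Assumption:** $P$ is bounded and $X$ is nonempty. For each $i$, we have $q_i\ge0$ and $E[(|q_i^+|+|q_i^-|)(1+|h_i|)]<\infty$.

With the affine function $c_0(x)=cx+\sum_iE[q_i^-(T_ix-h_i)]$, the objective becomes
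$$F(x)=c_0(x)+\sum_{i=1}^mE\big[q_i(h_i-T_ix)^+\big].\tag{2}$$

For finite support, the algorithm of [3, Section 5] begins by minimizing $c_0$. Each term of (2) that is positive at the current solution, and is not yet in the master problem, is then added through one variable and one constraint. Terms are never dropped. A realization of row $i$ has therefore entered once $h_i$ exceeds some earlier value of $T_ix$. This gives the following description, which makes sense for any distribution.

**Multicut algorithm for simple recourse**

Step 0. Set $\nu=1$ and $\lambda_i^1=+\infty$ for all $i$.

Step 1. Find a minimizer $x^\nu$ over $X$ of
$$F_\nu(x)=c_0(x)+\sum_{i=1}^mE\big[q_i(h_i-T_ix)^+\,\mathbf 1\{h_i>\lambda_i^\nu\}\big],\tag{3}$$
and put $z_\nu=F_\nu(x^\nu)$.

Step 2. If $F(x^\nu)=z_\nu$, stop. Otherwise put $\lambda_i^{\nu+1}=\min\{\lambda_i^\nu,T_ix^\nu\}$ for all $i$, increase $\nu$ by one and return to Step 1.

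A *major iteration* is one execution of Steps 1 and 2. Since $F_\nu\le F_{\nu+1}\le F$, the values $z_\nu$ are nondecreasing and at most $z^*$. If the algorithm stops, then $z_\nu=z^*$ and $x^\nu$ is optimal.

The part of row $i$ added at iteration $\nu$ is
$$\Delta_{\nu i}(t)=E\big[q_i(h_i-t)^+\,\mathbf 1\{\lambda_i^{\nu+1}<h_i\le\lambda_i^\nu\}\big].$$
This function is finite, convex, nonnegative and nonincreasing. Moreover,
$$F_{\nu+1}(x)=F_\nu(x)+\sum_i\Delta_{\nu i}(T_ix),\qquad F_{\nu+1}(x^\nu)=F(x^\nu),\tag{4}$$
$$\Delta_{\nu i}(t)=0\quad\text{for }t\ge\lambda_i^\nu.\tag{5}$$

## 3. Efficiency and bounds

**Theorem 1:** *For every distribution satisfying the Assumption, and every choice of minimizers in Step 1, the following hold.*

*(i) We have $z_\nu=z^*$ for some $\nu\le B(m,p)$.*

*(ii) Let $\nu_0$ be the first such index. The algorithm stops at iteration $\nu_0$ if $F_{\nu_0}$ has a unique minimizer over $X$. In every case it stops by iteration $\nu_0+m$.*

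For (i), suppose that $z_1\le\dots\le z_n<z^*$. None of these iterations is the last, so it suffices to show that $n\le B(m,p)-1$.

For this argument only, put $\lambda_i^{n+2}=-\infty$. Then $F_{n+2}=F$, and the functions $\Delta_{n+1,i}$ contain all terms not yet added. They are also convex, nonnegative and nonincreasing, and they satisfy (5). Interpolate between the master problems by setting, for real $\tau\in[1,n+2]$,
$$F_\tau(x)=c_0(x)+\sum_{\kappa=1}^{n+1}w_\kappa(\tau)\sum_i\Delta_{\kappa i}(T_ix),\qquad w_\kappa(\tau)=\min\{1,(\tau-\kappa)^+\}.$$
This function is nondecreasing in $\tau$ and agrees with (3) at integers.

Fix a level $\zeta$ with $z_n<\zeta<z^*$ that differs from all of the finitely many numbers
$$z_\nu+\sum_{i\in D}\Delta_{\nu i}(T_ix^\nu),\qquad \nu\le n,\quad D\subseteq\{1,\dots,m\}.\tag{6}$$

**Definition:** A *certificate* consists of

- a number $\tau\in[1,n+2]$ and a point $y\in X$ with $F_\tau(y)=\zeta$;
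- for each $\kappa$ and $i$, a supporting line $\ell_{\kappa i}$ of $w_\kappa(\tau)\Delta_{\kappa i}$ at $T_iy$.

Put $\ell(x)=c_0(x)+\sum_{\kappa,i}\ell_{\kappa i}(T_ix)$. The certificate *covers* $x$ if $\ell(x)\ge\zeta$.

A convex function that vanishes near a point has only the zero supporting line there. By (5), therefore,
$$\ell_{\kappa i}\not\equiv0\quad\Longrightarrow\quad \tau>\kappa\ \text{ and }\ T_iy\le\lambda_i^\kappa.\tag{7}$$

We use Doignon's theorem [7]: if a finite family of convex sets in $R^p$ has no common integer point, then some subfamily of at most $2^p$ sets has no common integer point.

**Lemma 1:** *There are at most $2^p$ certificates that together cover $x^1,\dots,x^n$.*

**Proof:** Write $x_I$ for the first $p$ coordinates of $x$. The set
$$C=\{x_I\mid x\in P,\ F_1(x)<\zeta\}$$
is convex and bounded. It contains each $x_I^\nu$, because $F_1(x^\nu)\le z_\nu<\zeta$.

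Let $u$ be an integer point of $C$, and put $P_u=\{x\in P\mid x_I=u\}$. This is a compact convex subset of $X$. The minimum of $F_\tau$ over $P_u$ is continuous in $\tau$. It is below $\zeta$ at $\tau=1$ and at least $z^*$ at $\tau=n+2$. Hence it equals $\zeta$ for some $\tau$. Let $y$ be a minimizer for this $\tau$.

Some subgradient $g$ of $F_\tau$ at $y$ satisfies $g(x-y)\ge0$ on $P_u$, and $g$ decomposes into subgradients of the summands [9, Theorems 23.8, 23.9 and 27.4]. This gives a certificate whose affine function $\ell^u$ is at least $\zeta$ on $P_u$. If $p=0$, then $P_u=X$ and we are done.

Otherwise, the convex set
$$C_u=\{x_I\mid x\in P,\ \ell^u(x)<\zeta\}$$
does not contain $u$. Thus $C$ and the finitely many sets $C_u$ have no common integer point. By Doignon's theorem, we can select at most $2^p$ of them with no common integer point. Each $x_I^\nu$ lies in $C$, so it lies outside some selected $C_u$. The corresponding certificate covers $x^\nu$. ∎

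Assign to each $\nu\le n$ one of these certificates that covers $x^\nu$. Using that certificate, define
$$D_\nu=\{i\mid \ell_{\kappa i}\not\equiv0\text{ for some }\kappa\ge\nu\}.$$
These are the rows in which the certificate uses terms that master problem $\nu$ lacks.

**Lemma 2:** *Each $D_\nu$ is nonempty, and $D_\nu\not\subseteq D_\mu$ whenever $\nu<\mu\le n$.*

**Proof:** We have $\ell_{\kappa i}\le\Delta_{\kappa i}$ for all $\kappa$ and $i$. For $\kappa>\nu$ we also have $T_ix^\nu\ge\lambda_i^\kappa$, so $\Delta_{\kappa i}(T_ix^\nu)=0$ by (5). Since the certificate of $\nu$ covers $x^\nu$,
$$\zeta\le\ell(x^\nu)\le F_\nu(x^\nu)+\sum_{i\in D_\nu}\sum_{\kappa\ge\nu}\Delta_{\kappa i}(T_ix^\nu)=z_\nu+\sum_{i\in D_\nu}\Delta_{\nu i}(T_ix^\nu).$$
As $\zeta>z_\nu$, the set $D_\nu$ is nonempty. As $\zeta$ is not one of the numbers (6),
$$\zeta<z_\nu+\sum_{i\in D_\nu}\Delta_{\nu i}(T_ix^\nu).\tag{8}$$

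Suppose that $\nu<\mu$ and $D_\nu\subseteq D_\mu$. Let $\tau$ and $y$ belong to the certificate of $\mu$. By (7), we have $\tau>\mu\ge\nu+1$, and
$$T_iy\le\lambda_i^\mu\le T_ix^\nu\qquad\text{for all }i\in D_\mu.$$
Also $F_\nu(y)\ge z_\nu$, because $y\in X$. Since the functions $\Delta_{\nu i}$ are nonnegative and nonincreasing,
$$\zeta=F_\tau(y)\ge F_{\nu+1}(y)\ge z_\nu+\sum_{i\in D_\nu}\Delta_{\nu i}(T_iy)\ge z_\nu+\sum_{i\in D_\nu}\Delta_{\nu i}(T_ix^\nu).$$
This contradicts (8). ∎

**Proof of Theorem 1:** By Lemma 2, the sets $D_1,\dots,D_n$ are distinct and nonempty. Sets that come from the same certificate are nested, by their definition, so they have different sizes. Hence at most $\min\{2^p,\binom mk\}$ of the sets have size $k$. Summing over $k\ge1$ gives $n\le B(m,p)-1$, which proves (i).

For (ii), let $x^*$ be optimal for (1). Then $F_{\nu_0}(x^*)\le z^*=z_{\nu_0}$, so $x^*$ minimizes $F_{\nu_0}$. If the minimizer is unique, then $x^{\nu_0}=x^*$ and the algorithm stops.

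In general, suppose that the algorithm does not stop at some $\nu\ge\nu_0$. By (4), there is a row $i$ with $\Delta_{\nu i}(T_ix^\nu)>0$. At every later iteration $\mu$,
$$z^*=F_\mu(x^\mu)\ge F_\nu(x^\mu)+\Delta_{\nu i}(T_ix^\mu)\ge z^*+\Delta_{\nu i}(T_ix^\mu).$$
Thus $\Delta_{\nu i}(T_ix^\mu)=0$, which forces $T_ix^\mu>T_ix^\nu\ge\lambda_i^\mu$. Nothing more is added to row $i$. Each row can therefore play this role only once, and at most $m$ iterations from $\nu_0$ on fail to stop. ∎

With finite support, the extra $m$ iterations are avoided by always taking the lexicographically smallest minimizer. There are then finitely many possible master problems, so this rule is equivalent to a small perturbation of $c$ that makes all minimizers unique.

The following values show how the bound depends on $p$.

| Number of integer variables | $B(m,p)$ |
|---|---|
| $p=0$ | $m+1$ |
| $p=1$ | $2m$ |
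| $2^p\le m$ | $2^p(m-1)+2$ |
| $2^p\ge\binom m{\lfloor m/2\rfloor}$ | $2^m$ |

For a linear first stage, the bound that [3] gives for one realization per row thus holds for any number of realizations.

## 4. Problems that attain the bound

**Theorem 2:** *For all $m\ge1$ and $p\ge0$, there is a problem (1) with finite support and $p$ binary first-stage variables on which every master problem has a unique minimizer and the algorithm takes exactly $B(m,p)$ major iterations.*

The construction makes the sets of Lemma 2 run through a largest union of $2^p$ chains. A small example is given in Appendix A.

By [5], the subsets of $\{1,\dots,m\}$ can be partitioned into symmetric chains. Such a chain contains one set of each size from $j$ to $m-j$, for some $j$. Select the $2^p$ longest chains, or all of them if there are fewer. Exactly $\binom mk$ chains of the partition contain a set of size $k$, and they are longer than all the others. The selected chains therefore contain $L=B(m,p)$ sets in total.

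List these sets as $D_1,\dots,D_L$ in order of nonincreasing size. Then $D_L=\emptyset$, and $D_\kappa\not\subseteq D_\mu$ for $\kappa<\mu$. We identify each chain with its set of indices, and write $\Gamma(\mu)$ for the chain containing $\mu$.

Put $\delta=1/(2m)$ and $s_\kappa=1-\delta^\kappa$ for $\kappa\ge0$. Define points $d^1,\dots,d^L\in R^m$ as follows.

- If $i\in D_\mu$, then $d_i^\mu=s_\mu$.
- If $i\notin D_\mu$, then $d_i^\mu=s_{\kappa-1}$, where $\kappa$ is the last index in $\Gamma(\mu)$ with $i\in D_\kappa$. If there is no such index, then $d_i^\mu=0$.

In the second case $\kappa<\mu$, since the sets of a chain decrease. For $\kappa<L$, define
$$v_\kappa(d)=\sum_{i\in D_\kappa}\frac{(d_i-s_{\kappa-1})^+}{s_\kappa-s_{\kappa-1}}.$$

**Lemma 3:** *Let $\kappa<L$.*

*(a) $v_\kappa(d^\mu)=0$ for $\mu<\kappa$, and $v_\kappa(d^\kappa)=|D_\kappa|$.*

*(b) $v_\kappa(d^\mu)\le|D_\kappa|-\frac12$ for $\mu>\kappa$.*

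*(c) For each selected chain $\Gamma$, there is an affine function $a_\kappa\le v_\kappa$ that agrees with $v_\kappa$ at all $d^\mu$ with $\mu\in\Gamma$ and $\mu\ge\kappa$. It satisfies $a_\kappa(d^\mu)\ge-m\delta^{-L}$ for all $\mu$.*

**Proof:** Part (a) follows from $d_i^\mu\le s_\mu$, with equality for $i\in D_\mu$.

For (b), let $\mu'$ be the first index of $\Gamma(\mu)$ that exceeds $\kappa$, and choose $i\in D_\kappa\setminus D_{\mu'}$. No set of this chain with index greater than $\kappa$ contains $i$. Hence $d_i^\mu\le s_{\kappa-1}$, and term $i$ vanishes. Every other term is at most $(1-s_{\kappa-1})/(s_\kappa-s_{\kappa-1})=1/(1-\delta)$. Finally, $(|D_\kappa|-1)/(1-\delta)\le|D_\kappa|-\frac12$.

For (c), fix $i\in D_\kappa$ and consider the points $d^\mu$ with $\mu\in\Gamma$ and $\mu\ge\kappa$. If some set of $\Gamma$ with index at least $\kappa$ contains $i$, then all these points have $d_i^\mu\ge s_{\kappa-1}$. In that case replace $(d_i-s_{\kappa-1})^+$ by $d_i-s_{\kappa-1}$. Otherwise all these points have $d_i^\mu\le s_{\kappa-1}$, and we replace the term by zero. This defines $a_\kappa$. The lower bound follows from $s_\kappa-s_{\kappa-1}\ge\delta^\kappa$. ∎

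**Proof of Theorem 2:** Put $\varepsilon=\delta^L/(32m)$, $t_\kappa=|D_\kappa|-\frac14$, and
$$c_\mu=\sum_{\kappa<\mu}\varepsilon^\kappa\big(t_\kappa-v_\kappa(d^\mu)\big).$$
Give the selected chains distinct labels $e^\Gamma\in\{0,1\}^p$. The first-stage variables are $x=(u,\alpha)$, subject to
$$u\in Z^p,\qquad\alpha\ge0,\qquad\sum_{\mu=1}^L\alpha_\mu=1,\qquad u=\sum_{\mu=1}^L\alpha_\mu e^{\Gamma(\mu)}.$$
The vector $u$ is a vertex of the unit cube, so the support of $\alpha$ lies in a single chain. Let $cx=\sum_\mu c_\mu\alpha_\mu$ and $Tx=-d(\alpha)$, where $d(\alpha)=\sum_\mu\alpha_\mu d^\mu$.

Each row has $J=L-1$ equally likely realizations, indexed by $\kappa<L$. Realization $\kappa$ of row $i$ has
$$h_i=-s_{\kappa-1},\qquad q_i^-=0,\qquad q_i^+=\frac{J\varepsilon^\kappa\,\mathbf 1\{i\in D_\kappa\}}{s_\kappa-s_{\kappa-1}}.$$
Thus $F(x)=cx+\sum_{\kappa<L}\varepsilon^\kappa v_\kappa(d(\alpha))$.

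We show by induction that the unique solution at iteration $\nu$ has $\alpha_\nu=1$. If this holds for all earlier iterations, Lemma 3(a) gives
$$F_\nu(x)=cx+\sum_{\kappa<\nu}\varepsilon^\kappa v_\kappa(d(\alpha)).$$
The value at $\alpha_\nu=1$ is $\bar z=\sum_{\kappa<\nu}\varepsilon^\kappa t_\kappa$.

Let $\alpha$ be supported on a chain $\Gamma$, and take the functions $a_\kappa$ of Lemma 3(c) for this chain. Then
$$F_\nu(x)-\bar z\ge\sum_{\mu\in\Gamma}\alpha_\mu G_\mu,\qquad G_\mu=c_\mu+\sum_{\kappa<\nu}\varepsilon^\kappa\big(a_\kappa(d^\mu)-t_\kappa\big).$$
For $\mu\in\Gamma$ with $\mu\ge\nu$, Lemma 3(c) gives
$$G_\mu=\sum_{\nu\le\kappa<\mu}\varepsilon^\kappa\big(t_\kappa-v_\kappa(d^\mu)\big).$$
This is zero for $\mu=\nu$ and positive for $\mu>\nu$, by Lemma 3(b).

For $\mu\in\Gamma$ with $\mu<\nu$, the terms with $\kappa<\mu$ cancel, and the term with $\kappa=\mu$ equals $\varepsilon^\mu/4$. Hence
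$$G_\mu=\sum_{\mu\le\kappa<\nu}\varepsilon^\kappa\big(a_\kappa(d^\mu)-t_\kappa\big)\ge\frac{\varepsilon^\mu}4-2m\delta^{-L}\sum_{\kappa>\mu}\varepsilon^\kappa\ge\frac{\varepsilon^\mu}8>0.$$
So $F_\nu(x)>\bar z$ unless $\alpha_\nu=1$, which completes the induction.

For $\nu<L$ we have $v_\nu(d^\nu)>0$, and the algorithm continues. At $\nu=L$ we have $F_L=F$, and it stops. ∎

## 5. The general recourse case

We now consider the multicut L-shaped algorithm of [3, Section 3], which keeps one variable $\theta_k$ for each realization. Fix $W$, $q$ and $T$, and assume that
$$Q(x,h)=\min\{qy\mid Wy=h-Tx,\ y\ge0\}$$
is finite for all $x$ and $h$. Only $h$ is random. It takes values $h^1,\dots,h^K$ with positive probabilities $\rho_1,\dots,\rho_K$.

The first iteration evaluates a given starting point in $X$ and generates one cut for each realization. Each later iteration solves the master problem and adds a cut for every realization whose recourse cost is underestimated at the solution. As in the count of [3], we assume that each cut is a facet of $Q(\cdot,h^k)$. This can be arranged by breaking ties among the simplex multipliers.

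**Definition:** Let $V$ be the maximum, over all $h$, of the number of facets of $Q(\cdot,h)$. Let $r$ be the number of nonzero vectors $(\pi-\pi')T$, where $\pi$ and $\pi'$ are vertices of the dual polytope $\{\pi\mid\pi W\le q\}$.

Neither number depends on the distribution. The counting argument of [3] shows that at most $1+K(V-1)$ iterations generate cuts. Appendix B explains why we use $V$ rather than the slope number of [3].

**Theorem 3:** *(i) For every nonempty compact first-stage set and every starting point, the algorithm takes at most $K(V-2)^++2^r+1$ major iterations.*

*(ii) If $V\ge3$, then for every $K$ there are a distribution with $K$ realizations, a bounded linear first stage and a starting point for which it takes at least $K+3$ major iterations. The first stage may have auxiliary variables that do not enter the second stage.*

*Hence a bound valid for all first stages and all finite distributions exists if and only if $V\le2$.*

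**Proof:** (i) Write $F$ for the true objective, $F_\nu$ for the master objective and $z_\nu$ for its minimum. Call an iteration $\nu\ge2$ *fresh* if it adds cuts, and every realization that receives one had only one cut before. Any other iteration $\nu\ge2$ that adds cuts gives some realization its third or a later cut. There are at most $K(V-2)^+$ of those.

Let $f_k$ be the second cut on $Q(\cdot,h^k)$ minus the first. Its gradient is one of the $r$ vectors in the Definition. For a fresh iteration $\nu$, let $U_\nu$ be the set of realizations that receive cuts, and let $S_\nu$ be the set of gradients of the functions $f_k$ with $k\in U_\nu$. Then
$$F_{\nu+1}=F_\nu+\sum_{k\in U_\nu}\rho_kf_k^+,\qquad F_{\nu+1}(x^\nu)=F(x^\nu),$$
and $f_k(x^\nu)>0$ for $k\in U_\nu$.

Suppose that $\mu>\nu$ is fresh and $S_\mu=S_\nu$. Each $g\in S_\nu$ is the gradient of some $f_j$ with $j\in U_\mu$. The first cut of realization $j$ was still exact at $x^\nu$, so $f_j(x^\nu)\le0<f_j(x^\mu)$. Therefore $gx^\mu>gx^\nu$ for all $g\in S_\nu$, and
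$$z_\mu\ge F_\nu(x^\mu)+\sum_{k\in U_\nu}\rho_kf_k(x^\mu)>z_\nu+\sum_{k\in U_\nu}\rho_kf_k(x^\nu)=F(x^\nu).$$
This is impossible, since $z_\mu$ is a lower bound on $F$ over the first-stage set. The nonempty sets $S_\nu$ are thus distinct, and at most $2^r-1$ iterations are fresh. Adding the first and last iterations proves (i).

(ii) Choose $h$ for which $Q(\cdot,h)$ has at least three facets, and consider their cells. Take a point in the relative interior of the common boundary of two adjacent cells. Take a second point in the interior of a third cell, off the hyperplane of that boundary. The line through these points meets the interiors of all three cells. Hence there are $\bar h$ and a direction $e$ such that $f(t)=Q(te,\bar h)$ has at least three pieces.

Let $\ell_-$, $\ell_0$ and $\ell_+$ be the first, second and last pieces of $f$, with slopes $\gamma_-<\gamma_0<\gamma_+$. Just to the right of the first kink, $f=\ell_0>\ell_->\ell_+$. By translating $\bar h$ and rescaling $e$, we may assume that this holds on a neighborhood of $[0,1]$.

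Choose $\Lambda>1$ so that all kinks lie in $(-\Lambda,\Lambda)$, and put $\sigma_k=\Lambda^{-k}$. Restrict $x$ to a segment $x^0+te$, $-1\le t\le1$, in the nonnegative orthant. Put $h^k=Tx^0+\sigma_k\bar h$. By positive homogeneity,
$$Q(x^0+te,h^k)=\sigma_kf(t/\sigma_k).$$
Choose probabilities with $\rho_{k+1}/\rho_k<(\gamma_0-\gamma_-)/(\gamma_+-\gamma_-)$. The numbers
$$g_k=\gamma_0\sum_{j<k}\rho_j+\gamma_-\rho_k+\gamma_+\sum_{j>k}\rho_j$$
then satisfy $g_1<\dots<g_K<\gamma_+$.

Since $\sigma_1>\dots>\sigma_K$, there is a convex piecewise linear function of $t$ with two properties. All its slopes exceed $-\gamma_+$, and $-g_k$ lies strictly between its left and right slopes at $\sigma_k$ for every $k$. Use this function as the first-stage cost, represented by auxiliary variables.

Start at $t=1$. Every realization receives its scaled copy of $\ell_+$. The next master objective is strictly increasing, so the second iterate is $t=-1$. There every realization receives its copy of $\ell_-$.

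Suppose that, at iteration $k+2$, exactly the realizations $j<k$ have also received their copies of $\ell_0$. Near $\sigma_k$, the sum of the recourse approximations is affine with slope $g_k$. The unique minimizing value of $t$ is therefore $\sigma_k$. At that point, realizations $j<k$ lie on $\ell_0$ and realizations $j>k$ lie on $\ell_+$, so they receive nothing. Realization $k$ receives $\ell_0$. By induction, each of the first $K+2$ iterations adds a cut. ∎

For $V=3$, the two bounds agree up to an additive constant. Theorem 3 also shows that Theorem 1 depends on separating the rows. A simple recourse problem with $m\ge2$, $T=I$ and fixed $q_i>0$ has $V=2^m$. With one $\theta_k$ for each joint realization, its iteration count has no distribution-free bound.

## 6. Conclusions

For simple recourse with a bounded first stage and unique master solutions, the worst case of the multicut algorithm is determined by the number of rows and the number of integer variables. It is $m+1$ for a linear first stage. It equals $2^p(m-1)+2$ while $2^p\le m$, and it never exceeds $2^m$. The underlying reason is that each term of the objective has only two pieces. By Theorem 3, a third piece already allows the count to grow with the number of realizations.

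These results count major iterations and do not bound the work within one iteration. A master problem may contain almost all $Jm$ constraints, and for a continuous distribution it is a nonlinear program. The examples of Section 4 use $B(m,p)-1$ realizations per row and widely varying costs. We have not determined the exact worst case when $p>0$ and $J$ is fixed at a smaller value.

## Appendix A

This example has $m=2$ and one binary variable, and it takes $B(2,1)=4$ iterations. In each row, $q_i^+=10$, $q_i^-=0$, and $h_i$ equals $5$ or $1$ with probability $1/2$.

When the binary variable is $0$, the vector $Tx$ ranges over the triangle with vertices $(1,1)$, $(0,5)$ and $(1,5)$. The first-stage cost is affine on the triangle, with values $0$, $1$ and $8$ at these vertices. When the binary variable is $1$, we have $Tx=(5,0)$ at cost $2$. Every term of (2) is affine on the triangle, so only these four points need to be compared.

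Iteration 1: $Tx=(1,1)$ and $z_1=0$. The realization $5$ enters in both rows.

Iteration 2: $Tx=(0,5)$ and $z_2=26$. The realization $1$ enters in row 1.

Iteration 3: $Tx=(5,0)$ and $z_3=27$. The realization $1$ enters in row 2.

Iteration 4: $Tx=(1,5)$ and $z_4=28$. The algorithm stops.

## Appendix B

In [3], the number of facets of a recourse function is estimated by $b^{m_2}$. Here $m_2$ is the number of rows of $W$, and the slope number $b$ is the largest number of slopes along a line parallel to an axis. This estimate is not valid in general.

Let $g(t)=\max_{0\le j\le n}\{1+jt-j(j+1)/2\}$, which is positive and has kinks at $1,\dots,n$. Choose $M>2g(n)$, so that also $M>n$, and put
$$Q(x_1,x_2)=\max\{g(x_1),\ M|x_1-x_2|\}.$$
This is the support function of a polytope in $R^3$, evaluated at $(x_1,x_2,1)$. It is therefore a recourse function with $m_2=3$. It has $n+3$ facets, since every piece of $g$ appears near the diagonal.

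A line with $x_1$ fixed meets at most three slopes. On a line with $x_2$ fixed, the set where $Q=g$ is an interval, because $M>n$. This interval cannot contain two kinks $j\ne j'$ of $g$, since that would give $M\le g(j)+g(j')\le2g(n)$. The line therefore meets at most four slopes. Thus $b\le4$, while the number of facets is arbitrarily large.
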